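\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf Exact extremes of the mass distribution of a quasi-copula with nonnegative boundary boxes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

\noindent
We call an $n$-quasi-copula $(k,r)$-increasing if it gives nonnegative mass to every box having at most $k$ sides that avoid $0$, of which at most $r$ also avoid $1$. For all $2\le k\le n$ and $1\le r\le k$ we find the exact extremes of the mass of an arbitrary box in this class. They lie in $[-1,1]$ if and only if $k\ge n/2$, and in that case they are $-\max\{(n-k)/k,(n-r)/(n+r)\}$ and $1$. We characterize each class in terms of random vectors. We also show that the lower bound conjectured by \'Ubeda-Flores, which is false in general, is true and sharp when all the other cells cut out by the box have nonnegative mass.
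\bigskip

\section{Introduction}

Quasi-copulas go back to Alsina {\it et al.} \cite{Alsina1993}, who used them to decide which operations on distribution functions come from operations on random variables. They also arise as the pointwise bounds of sets of copulas \cite{Nelsen2004}. Their theory and applications are surveyed in \cite{Arias2020}.

By the results of \cite{Cuculescu2001,Genest1999} (see \cite{Ansari2026} for a short proof), an {\it $n$-quasi-copula}, $n\ge2$, is a function $Q\colon[0,1]^n\to[0,1]$ with the following properties:
\begin{enumerate}
\item {\it boundary conditions}: $Q(u)=0$ if some $u_i$ is $0$, and $Q(u)=u_i$ if all the other coordinates are $1$;
\item {\it monotonicity}: $Q$ is increasing (in the weak sense) in every variable;
\item {\it Lipschitz condition}: $Q$ is $1$-Lipschitz in every variable.
\end{enumerate}
The {\it $Q$-volume}, or {\it mass}, of an $n$-box $B=\prod_{i=1}^n[a_i,b_i]\subseteq[0,1]^n$ is
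$$V_Q(B)=\sum_{S\subseteq\{1,\ldots,n\}}(-1)^{|S|}Q(c^S),$$
where $c^S_i=a_i$ for $i\in S$ and $c^S_i=b_i$ otherwise. Copulas are the quasi-copulas whose masses are all nonnegative.

The extreme values of $V_Q(B)$ are $-1/3$ and $1$ for $n=2$ \cite{Nelsen2002}, and $-4/5$ and $1$ for $n=3$ \cite{DeBaets2007}. \'Ubeda-Flores \cite{Ubeda2025} found that for $n=4$ they are $-9/7$ and $2$, so that both leave the interval $[-1,1]$. He conjectured that the minimum is $-(n-1)^2/(2n-1)$ in every dimension. Bel\v{s}ak {\it et al.} \cite{Belsak2024} disproved this, and Omladi\v{c}, Vuk and Zalar \cite{OVZ1} then determined the extremes for all $n$. They grow exponentially.

This leaves a question behind the surprise of \cite{Ubeda2025}: how much of the positivity of a copula is needed to keep the masses within $[-1,1]$? The bivariate case suggests a way to measure it. A function on $[0,1]^2$ satisfying the boundary conditions is a quasi-copula exactly when every rectangle that touches the boundary of the square has nonnegative mass \cite{Genest1999}. For $n\ge3$ there are many ways in which a box can touch the boundary, and monotonicity gives nonnegative mass for only a few of them.

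We call a side $[a_i,b_i]$ {\it raised} if $a_i>0$, and {\it inner} if $a_i>0$ and $b_i<1$. For $1\le r\le k\le n$, a box is {\it of type} $(k,r)$ if it has at most $k$ raised sides and at most $r$ inner sides. We say that $Q$ is {\it $(k,r)$-increasing} if every box of type $(k,r)$ has nonnegative mass. This scale contains several familiar classes.
\begin{itemize}
\item Every quasi-copula is $(1,1)$-increasing, and every $2$-quasi-copula is $(2,1)$-increasing. The $(n,n)$-increasing quasi-copulas are the copulas.
\item The case $r=k$ gives the $k$-increasing quasi-copulas of Arias-Garc\'{\i}a {\it et al.} \cite{Arias2017}, which for $k=2$ are the supermodular ones.
\item The case $r=1$ says that the reflections (or flippings, see \cite{Durante2014})
$$u\mapsto V_Q\Big(\prod_{i\in S}[1-u_i,1]\times\prod_{i\notin S}[0,u_i]\Big),\qquad |S|<k,$$
are increasing in every variable. Indeed, their increments in one variable are precisely the masses of the boxes of type $(k,1)$.
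\end{itemize}

In Section \ref{sec:main} we find the extreme masses, in closed form, for every $n$, every $k\ge2$ and every $r$. They leave $[-1,1]$ precisely when $k<n/2$. For $r<k=n$ each extreme is attained on a single box, as in the bivariate case. We also prove the conjecture of \cite{Ubeda2025} under the assumption that the cells surrounding the box have nonnegative mass. In Section \ref{sec:prob} we characterize the classes by means of random vectors, in the spirit of the original definition of a quasi-copula.

The closest earlier result is due to Omladi\v{c}, Vuk and Zalar \cite{OVZ2}, who solved the case $r=k$ by linear programming duality. For that case, and for $n=2$, we claim only a new proof. Like \cite{Grabisch2015,OVZ1,OVZ2}, we begin by averaging over permutations of the variables. We then study the distribution function that $Q$ prescribes for a suitable order statistic. To it we apply the estimate for alternating sums of a monotone function that Grabisch and Miranda \cite{Grabisch2015} obtained for capacities. This settles $k\le n/2$, and further arguments are needed above that threshold.

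\section{The mass distribution associated with a $(k,r)$-increasing quasi-copula}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $2\le k\le n$ and $1\le r\le k$. Let $Q$ be a $(k,r)$-increasing $n$-quasi-copula, and let $B$ be any $n$-box in $[0,1]^n$.
\begin{enumerate}
\item[{\rm(a)}] If $k\le n/2$, then, with $p$ ranging over $\{0,\ldots,n-1\}$,
$$-\max_{p-k\ {\rm even}}\frac{\binom{n-1}{p}}{\binom{n-1}{k-1}}\ \le\ V_Q(B)\ \le\ \max_{p-k\ {\rm odd}}\frac{\binom{n-1}{p}}{\binom{n-1}{k-1}}.$$
\item[{\rm(b)}] If $k\ge n/2$, then
$$-\max\left\{\frac{n-k}{k},\,\frac{n-r}{n+r}\right\}\ \le\ V_Q(B)\ \le\ 1.$$
\end{enumerate}
All these bounds are attained. In particular, the masses of all $(k,r)$-increasing $n$-quasi-copulas lie in $[-1,1]$ if and only if $k\ge n/2$.
\end{theorem}

\begin{proof}
Let $B=\prod[a_i,b_i]$. The hyperplanes $u_i=a_i$ and $u_i=b_i$ cut $[0,1]^n$ into $3^n$ possibly degenerate boxes, which we call the {\it cells} determined by $B$. In each coordinate we label the intervals $[0,a_i]$, $[a_i,b_i]$ and $[b_i,1]$ by commuting indeterminates $x$, $y$ and $z$, and we put $s=x+y+z$. The intervals with endpoints in $\{0,a_i,b_i,1\}$ are then labelled by six linear forms: the {\it lower} forms $x$, $x+y$, $s$, the {\it upper} forms $z$, $y+z$, and the form $y$.

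Let ${\cal P}_n$ be the space of homogeneous polynomials of degree $n$ in $x,y,z$. Define a linear functional $E$ on ${\cal P}_n$ by assigning to each monomial the mean mass of the cells whose labels have that product. If $\ell_1,\ldots,\ell_n$ are among the six forms, additivity of $V_Q$ shows that $E(\ell_1\cdots\ell_n)$ is the mean mass of the $n!$ boxes obtained by assigning these labels to the coordinates in all orders.

We call a linear functional on ${\cal P}_n$ {\it $(k,r)$-positive} if it is nonnegative on every product of $n$ of the six forms in which at most $k$ factors are not lower and at most $r$ factors equal $y$. Our $E$ has this property. For any functional $E$ on ${\cal P}_n$ we write
$$\sigma=E(s^n),\qquad h=E(ys^{n-1}),\qquad v=E(y^n).$$
For the one defined by $Q$ and $B$ we have $\sigma=1$, $h=\frac1n\sum(b_i-a_i)$ and $v=V_Q(B)$.

In Steps 1--4 we work with arbitrary positive functionals and any $n\ge1$, so that we can use the following immediate fact. If $E$ is $(k,r)$-positive, then on ${\cal P}_{n-1}$ the functionals $f\mapsto E(sf)$ and $f\mapsto E(xf)$ are $(k,r)$-positive, $f\mapsto E(zf)$ is $(k-1,r)$-positive, and $f\mapsto E(yf)$ is $(k-1,r-1)$-positive.
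\medskip

\noindent{\it Step 1: an identity for $v$.} Let $0\le j\le n-1$, and let $E$ be $(j+1,1)$-positive. With a new variable $w$, put
$$\alpha=x+w(y+z),\qquad \beta=(x+y)+wz,$$
so that $\beta-\alpha=(1-w)y$. Writing $[w^i]$ for the coefficient of $w^i$, define
$$H_p(j)=\sum_{i=0}^{j}[w^i]\,E(\alpha^p\beta^{n-p}),\qquad g_p(j)=[w^j]\,E(y\,\alpha^p\beta^{n-1-p}),$$
for $0\le p\le n$ and $0\le p\le n-1$, respectively. The exponent of $w$ counts upper factors, so all these numbers are nonnegative. For any polynomial $f$, the first $j+1$ coefficients of $(1-w)f(w)$ add up to $[w^j]f(w)$. Hence
$$H_p(j)-H_{p+1}(j)=g_p(j).$$
Expanding $s^n=((x+y)+z)^n$ one factor at a time, and stopping when $z$ has been chosen $j+1$ times, we obtain
$$\sigma-H_0(j)=\sum_{l=0}^{n-j-1}\binom{j+l}{j}E\big(z^{j+1}(x+y)^l s^{n-j-1-l}\big)\ge0.$$
Therefore
\begin{equation}\label{eq:sum}
0\le H_p(j)\le\sigma,\qquad g_p(j)\ge0,\qquad \sum_{p=0}^{n-1}g_p(j)\le\sigma.
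\end{equation}
On the other hand, comparing the coefficients of $w^j$ in $E\big(y(\beta-\alpha)^{n-1}\big)=(1-w)^{n-1}v$ gives
\begin{equation}\label{eq:key}
v=\sum_{p=0}^{n-1}(-1)^{p-j}\,\frac{\binom{n-1}{p}}{\binom{n-1}{j}}\,g_p(j).
\end{equation}
The inequalities in (a) follow from \eqref{eq:sum} and \eqref{eq:key} with $j=k-1$. For $j=\lceil n/2\rceil-1$ no quotient in \eqref{eq:key} exceeds $1$, and so
\begin{equation}\label{eq:one}
|v|\le\sigma\quad\mbox{for every $(k,1)$-positive functional on ${\cal P}_n$ with } k\ge n/2.
\end{equation}
This proves the upper bound in (b). The lower bound in (b) is a particular case of the following claim: if $1\le r\le k\le n$, $k\ge n/2$ and $E$ is $(k,r)$-positive on ${\cal P}_n$, then
\begin{equation}\label{eq:claim}
\kappa v\ge-(n-\kappa)\sigma,\qquad\mbox{where }\ \kappa=\min\Big\{k,\frac{n+r}{2}\Big\}.
\end{equation}
For $k=n/2$ the claim follows from \eqref{eq:one}. In Steps 2--4 we assume $k>n/2$ and prove it by induction on $r$.
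\medskip

\noindent{\it Step 2: the case $r=1$.} Here $\kappa=(n+1)/2$, and we must show that $-v\le\frac{n-1}{n+1}\sigma$. If $n$ is odd, take $j=(n-1)/2$. Every quotient in \eqref{eq:key} with $p\ne j$ is at most $j/(j+1)=(n-1)/(n+1)$, and we are done.

Now let $n=2m$, so that $k\ge m+1$ and Step 1 applies to both $j=m-1$ and $j=m$. For these two values the quotient in \eqref{eq:key} is $1$ if $p\in\{m-1,m\}$, and is at most $\rho=(m-1)/(m+1)$ otherwise. Put $G_1=g_m(m-1)$, $G_2=g_{m-1}(m)$ and $G=\min(G_1,G_2)$. Keeping only the negative terms in \eqref{eq:key}, we get $-v\le G_i+\rho(\sigma-G_i)$ for $i=1,2$, that is,
\begin{equation}\label{eq:even}
-v\le\rho\sigma+(1-\rho)G.
\end{equation}
By Step 1, $G_1\le H_m(m-1)$ and $G_2\le\sigma-H_m(m)$. Hence
$$G_1+G_2+\Delta\le\sigma,\qquad\mbox{where }\ \Delta=H_m(m)-H_m(m-1)=[w^m]\,E(\alpha^m\beta^m).$$

We show that $G_1\le m\Delta$. For $0\le i\le m-1$ let $f_i=(xz)^i\big((x+y)(y+z)\big)^{m-1-i}$, a product of $m-1$ lower and $m-1$ upper forms. The binomial theorem gives
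\begin{align*}
G_1&=\sum_{i=0}^{m-1}\binom{m}{i+1}\binom{m-1}{i}E(xyf_i),\\
\Delta&=E(x^mz^m)+\sum_{i=0}^{m-1}\binom{m}{i}^2E\big((x+y)(y+z)f_i\big).
\end{align*}
Since $(x+y)(y+z)=xy+xz+y(y+z)$ and $E$ is $(m+1,1)$-positive, we have $E\big((x+y)(y+z)f_i\big)\ge E(xyf_i)\ge0$. Moreover, $E(x^mz^m)\ge0$ and
$$\binom{m}{i+1}\binom{m-1}{i}=\frac{m}{i+1}\binom{m-1}{i}^2\le m\binom{m}{i}^2.$$
Thus $G_1\le m\Delta$, and consequently $(2+1/m)G\le\sigma$. Now \eqref{eq:even} yields
$$-v\le\Big(\frac{m-1}{m+1}+\frac{2}{m+1}\cdot\frac{m}{2m+1}\Big)\sigma=\frac{2m-1}{2m+1}\,\sigma,$$
as required.
\medskip

\noindent{\it Step 3: a Bonferroni inequality.} Let $n\ge2$. Since $s-y=x+z$, we have
$$y^n-nys^{n-1}+(n-1)s^n=\sum_{i=1}^{n-1}(x+z)\,s^{n-1-i}\,(s^i-y^i).$$
The functionals $f\mapsto E(xs^{n-1-i}f)$ and $f\mapsto E(zs^{n-1-i}f)$ on ${\cal P}_i$ are $(k-1,1)$-positive, and $k-1\ge(n-1)/2\ge i/2$. By \eqref{eq:one}, both are nonnegative on $s^i-y^i$. Hence
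\begin{equation}\label{eq:bonf}
nh\le v+(n-1)\sigma.
\end{equation}

\noindent{\it Step 4: the case $r\ge2$.} The functional $f\mapsto E(yf)$ is $(k-1,r-1)$-positive on ${\cal P}_{n-1}$, and $k-1\ge(n-1)/2$. Replacing $(n,k,r)$ by $(n-1,k-1,r-1)$ replaces $\kappa$ by $\kappa-1$, so the induction hypothesis gives
\begin{equation}\label{eq:ind}
(\kappa-1)v\ge-(n-\kappa)h.
\end{equation}
Together with \eqref{eq:bonf}, this implies
$$n(\kappa-1)v\ge-(n-\kappa)\big(v+(n-1)\sigma\big),$$
which simplifies to $(n-1)\kappa v\ge-(n-1)(n-\kappa)\sigma$. This proves \eqref{eq:claim}.
\medskip

\noindent{\it Step 5: sharpness.} The unit cube has mass $1$. Together with Example \ref{ex:one} below, this shows that each value
$$(-1)^{p-k+1}\binom{n-1}{p}\Big/\binom{n-1}{k-1},\qquad k-1\le p\le n-1,$$
is attained by a $(k,k)$-increasing, and hence $(k,r)$-increasing, quasi-copula. If $k\le n/2$ and $p\le k-2$, then $\binom{n-1}{p}\le\binom{n-1}{p+2}$. So both maxima in (a) occur at some $p\ge k-1$, and (a) is sharp.

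For $k<n$, the choice $p=k$ gives $-(n-k)/k$, which is less than $-1$ when $k<n/2$. For $r<n$, Example \ref{ex:two} attains $-(n-r)/(n+r)$. If $k=r=n$, the lower bound is $0$, which the copula $\min(u_1,\ldots,u_n)$ attains on any box that misses the diagonal. Hence (b) is sharp, and the last assertion follows.
\end{proof}

Note that the extremes do not depend on $r$ when $k\le n/2$. In this range, the boxes with at most one inner side already give the same bounds as the full $k$-increasing property. For fixed $k$ and $n\to\infty$, both extremes are asymptotic in absolute value to $(k-1)!\,2^n n^{1/2-k}/\sqrt{2\pi}$. At the other end, the extremes do not depend on $k$ once $k\ge(n+r)/2$.

For $n=4$ and $k\ge2$ the maximum is always $1$, instead of $2$. The minimum $-9/7$ becomes $-1$ for $k=2$, and $-3/5$ for $(k,r)=(3,1)$ and $(4,1)$. It is $-1/3$ for $(3,2)$, $(3,3)$ and $(4,2)$, and $-1/7$ for $(4,3)$.

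We turn to the two examples used in Step 5. In both, the mass is distributed uniformly within each cell of a finite grid, so that $Q$ is multilinear on each cell. Two observations simplify the verification.

First, for such a function it suffices to test the boxes of type $(k,r)$ with vertices in the grid. Indeed, describe a side by the fractions of the successive grid intervals that it covers. The volume of a box is linear in each of these vectors. The vector of a side starting at $0$ is a nonnegative combination of vectors of grid sides starting at $0$, and likewise for sides ending at $1$. The vector of an arbitrary side is a nonnegative combination of those of single grid intervals.

Second, a function that satisfies the boundary conditions and gives nonnegative volume to the boxes of type $(2,1)$ is a quasi-copula. Its increment over $[c,d]$ in the $i$-th variable is the volume of $[c,d]\times\prod_{l\ne i}[0,u_l]$, and so is nonnegative. This volume does not decrease when the $u_l$ are replaced by $1$ one at a time, so it is at most $d-c$.

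\begin{example}\label{ex:one}
Let $2\le k\le p\le n-1$ and $a=(p-k+1)/p$. We define $Q$ on the grid $\{0,a,1\}^n$ and extend it multilinearly. It is $0$ if some coordinate is $0$. At a point with $d$ coordinates equal to $a$ and the others equal to $1$, it is
$$q_d=\binom{p}{k-1}^{-1}[w^{p-k+1}]\ w^d(1-w)^{-k}.$$
Since $q_0=1$ and $q_1=\binom{p-1}{k-1}/\binom{p}{k-1}=a$, the boundary conditions hold. A box with $i$ sides $[a,1]$, $l$ sides $[0,a]$ and all other sides $[0,1]$ has mass
$$\sum_{e=0}^{i}(-1)^e\binom{i}{e}q_{l+e}=\binom{p}{k-1}^{-1}[w^{p-k+1}]\ w^l(1-w)^{i-k}.$$
This is nonnegative for $i\le k$, so $Q$ is a $(k,k)$-increasing quasi-copula. Taking $i=n$ and $l=0$, we obtain
$$V_Q([a,1]^n)=(-1)^{p-k+1}\frac{\binom{n-k}{p-k+1}}{\binom{p}{k-1}}=(-1)^{p-k+1}\frac{\binom{n-1}{p}}{\binom{n-1}{k-1}}.$$
\end{example}

\begin{example}\label{ex:two}
Let $1\le r<n$, $\varepsilon=1/(n+r)$ and $B=[\varepsilon,1-\varepsilon]^n$. Put mass $-(n-r)\varepsilon$ on $B$, mass $\varepsilon$ on each of the $2n$ cells that share a facet with $B$, and no mass elsewhere. The total mass is $1$, and each of the slabs $u_i\le\varepsilon$ and $u_i\ge1-\varepsilon$ has mass $\varepsilon$. So the resulting function $Q$ satisfies the boundary conditions. A grid box that does not contain $B$ has nonnegative mass. A grid box that contains $B$ and has at most $r$ inner sides also contains at least $n-r$ of the neighbouring cells, so its mass is nonnegative too. Hence $Q$ is an $(n,r)$-increasing quasi-copula with $V_Q(B)=-(n-r)/(n+r)$.
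\end{example}

For $n=2$ each extreme mass determines its box \cite{Nelsen2002}. This fails for the maximum when $n=3$ \cite{DeBaets2007}. Among the $(n,r)$-increasing quasi-copulas, uniqueness returns in every dimension.

\begin{theorem}\label{th:unique}
Let $1\le r<n$, let $Q$ be an $(n,r)$-increasing $n$-quasi-copula, and let $B$ be an $n$-box. If $V_Q(B)=1$, then $B=[0,1]^n$. If $V_Q(B)=-(n-r)/(n+r)$, then
$$B=\left[\frac{1}{n+r},\,1-\frac{1}{n+r}\right]^n.$$
\end{theorem}

\begin{proof}
We keep the previous notation, with $\sigma=1$ and $\kappa=(n+r)/2$. Put
$$\lambda=s+y=(x+y)+(y+z),\qquad \mu=s-y=x+z.$$
Then $s^{n-1}\pm y^{n-1}=2^{1-n}\big((\lambda+\mu)^{n-1}\pm(\lambda-\mu)^{n-1}\big)$ is a nonnegative combination of products of lower and upper forms. Multiplying by $y$ and applying $E$, we get $|v|\le h$. In particular, $v=1$ forces $h=1$, that is, $B=[0,1]^n$.

Now let $v=-\tau$, where $\tau=(n-r)/(n+r)$. Inequality \eqref{eq:ind} holds for $r=1$ as well, because it then reads $v\ge-h$. Since $\kappa<n$, the computation in Step 4 shows that \eqref{eq:bonf} must be an equality. We have
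$$y^n-nys^{n-1}+(n-1)s^n=2^{-n}\sum_{i=2}^{n}\binom{n}{i}\big(2i-1+(-1)^i\big)\mu^i\lambda^{n-i},$$
where all the coefficients are positive. Hence $E(\mu^i\lambda^{n-i})=0$ for $i\ge2$.

Boxes with labels in $\{x,z,x+y,y+z\}$ have nonnegative mass. It follows that those with at least two labels in $\{x,z\}$ have mass $0$. Writing $y=(x+y)-x$, we see that every cell with at least two labels in $\{x,z\}$ has mass $0$. By the boundary conditions, the two cells adjacent to $B$ in direction $i$ then have masses $a_i$ and $1-b_i$, and
$$\sum_{i=1}^n(a_i+1-b_i)=1+\tau=\frac{2n}{n+r}.$$

Let $c_i=\min(a_i,1-b_i)$. Given a set $I$ of $n-r$ indices, extend each side of $B$ with index in $I$ to the nearer endpoint of $[0,1]$. The new box is of type $(n,r)$, so $\sum_{i\in I}c_i\ge\tau$. Averaging over $I$ gives $\sum_{i=1}^n c_i\ge n/(n+r)$. Since $2c_i\le a_i+1-b_i$, equality holds throughout. Thus $a_i=1-b_i=c_i$ for all $i$, and $\sum_{i\in I}c_i=\tau$ for all $I$. As $1\le|I|\le n-1$, all the $c_i$ equal $1/(n+r)$.
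\end{proof}

The Bonferroni inequality \eqref{eq:bonf} also accounts for the constant conjectured in \cite{Ubeda2025}. Both parts of that conjecture are true when no cell other than the box itself has negative mass.

\begin{theorem}\label{th:conj}
Let $Q$ be any $n$-quasi-copula, and let $B$ be an $n$-box such that the other $3^n-1$ cells determined by $B$ have nonnegative mass. Then
$$V_Q(B)\ge-\frac{(n-1)^2}{2n-1}.$$
Under this assumption the bound is attained, and only when $B=\left[\frac{n-1}{2n-1},\frac{2n-2}{2n-1}\right]^n$.
\end{theorem}

\begin{proof}
Put $\tau=-V_Q(B)$ and $h_i=b_i-a_i$. The cells whose $i$-th label is not $y$ have total mass $1-h_i$, and the cells other than $B$ have total mass $1+\tau$. Hence
\begin{equation}\label{eq:c1}
1+\tau\le\sum_{i=1}^n(1-h_i).
\end{equation}
Equality holds only if all cells with at least two labels in $\{x,z\}$ have mass $0$.

By monotonicity, the box $B_i=[a_i,b_i]\times\prod_{l\ne i}[0,b_l]$ has nonnegative mass. For $j\ne i$, let $B_{ij}$ be obtained from $B_i$ by replacing its $j$-th side with $[0,a_j]$. These boxes consist of cells of nonnegative mass, and together they contain every cell of $B_i$ except $B$. By the Lipschitz condition, $V_Q(B_{ij})\le h_i$. Therefore
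\begin{equation}\label{eq:c2}
\tau\le\sum_{j\ne i}V_Q(B_{ij})\le(n-1)h_i.
\end{equation}
From \eqref{eq:c1} and \eqref{eq:c2} we get $1+\tau\le n-n\tau/(n-1)$, which is the desired bound.

Put $\theta=(n-1)/(2n-1)$. If the bound is attained, then \eqref{eq:c1} and \eqref{eq:c2} are equalities. The first gives $V_Q(B_{ij})=a_j$, and the second gives $V_Q(B_{ij})=h_i=\theta$. So $B=[\theta,2\theta]^n$.

To attain the bound we use the $n$-variate version of \cite[Example 1]{Ubeda2025}. Distribute uniformly the mass $-(n-1)\theta$ on $[\theta,2\theta]^n$, the mass $\theta$ on each of its $n$ lower neighbours, and the mass $1/(2n-1)$ on each of its $n$ upper neighbours. The boundary conditions hold. When the other variables lie in the grid, the increment in one variable is $0$ or $\theta$ over $[0,\theta]$, and $0$ or $1/(2n-1)$ over $[2\theta,1]$. Over $[\theta,2\theta]$ it is $e/(2n-1)$ for some $e\in\{0,\ldots,n-1\}$. Each increment thus lies between $0$ and the length of the interval. Multilinear interpolation preserves this, so we obtain a quasi-copula.
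\end{proof}

\section{The random vectors associated with a $(k,r)$-increasing quasi-copula}\label{sec:prob}

A {\it track} is a curve $t\mapsto(F_1(t),\ldots,F_n(t))$, where the $F_i\colon[0,1]\to[0,1]$ are continuous and increasing, with $F_i(0)=0$ and $F_i(1)=1$. Quasi-copulas were first defined as the functions that agree with some copula on each track. In other words, $Q(F_1(t),\ldots,F_n(t))$ has to be the distribution function of the maximum of random variables with laws $F_1,\ldots,F_n$; see \cite{Ansari2026}.

The parameters $k$ and $r$ have a meaning of the same kind: $r-1$ of the variables are observed individually, and up to $k-r$ of the others may be left out of the maximum. For a set $J$ of $r-1$ indices, let $T_J$ be the set of points of $[0,1]^n$ whose coordinates outside $J$ share a common value, except for at most $k-r$ of them, which equal $1$.

\begin{theorem}\label{th:char}
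Let $1\le r\le k\le n$. An $n$-quasi-copula $Q$ is $(k,r)$-increasing if and only if, for every track $(F_1,\ldots,F_n)$ and every set $J$ of $r-1$ indices, there is a random vector $X$ in $[0,1]^n$ such that
\begin{equation}\label{eq:char}
\Pr(X_1\le t_1,\ldots,X_n\le t_n)=Q(F_1(t_1),\ldots,F_n(t_n))\qquad\mbox{for all } t\in T_J.
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be the complement of $J$, so that $|K|=n-r+1>k-r$. For a box $C\subseteq[0,1]^J$, a point $u\in[0,1]^K$ and a set $S\subseteq K$, put
$$\pi(C,u,S)=V_Q\Big(C\times\prod_{i\in S}[u_i,1]\times\prod_{i\in K\setminus S}[0,u_i]\Big).$$
When $r=1$ the factor $C$ is absent. We call $S$ {\it small} if $|S|\le k-r$.

Suppose that $Q$ is $(k,r)$-increasing, and fix an integer $m\ge1$. Choose $(l_j)_{j\in J}\in\{1,\ldots,m\}^J$ at random with probability $\pi(C,(1,\ldots,1),\emptyset)$, where
$$C=\prod_{j\in J}\big[F_j((l_j-1)/m),\,F_j(l_j/m)\big].$$
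These numbers are nonnegative and add up to $1$. Set $X_j=l_j/m$ for $j\in J$.

Next we move $u$ through the points $u^{(l)}=(F_i(l/m))_{i\in K}$, for $l=m,\ldots,0$, lowering one coordinate at a time. Along the way we enlarge a random subset of $K$, initially empty, while maintaining the following property: for every small $S$, the probability that $(l_j)$ was chosen and that the current subset is $S$ equals $\pi(C,u,S)$. This holds at the start.

Suppose that $u'$ is obtained from $u$ by lowering the $i$-th coordinate. For a small set $S$ with $i\notin S$, the number
$$\delta=\pi(C,u,S)-\pi(C,u',S)=\pi(C,u',S\cup\{i\})-\pi(C,u,S\cup\{i\})$$
is the mass of a box of type $(k,r)$, and so is $\pi(C,u',S)$. Hence $0\le\delta\le\pi(C,u,S)$. If the current subset is $S$, we add $i$ to it with probability $\delta/\pi(C,u,S)$, ignoring states of probability $0$. As soon as the subset ceases to be small, we replace it by $K$. The property is preserved. At $u^{(0)}=(0,\ldots,0)$ all small sets have probability $0$, so every index has entered the subset.

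Set $X_i=l/m$ if $i$ entered between $u^{(l)}$ and $u^{(l-1)}$. The subset at $u^{(l)}$ is then $\{i\in K: X_i>l/m\}$. Let $t\in T_J$ have coordinates that are multiples of $1/m$, with common value $l/m$ and small exceptional set $A$. Summing $\pi(C,u^{(l)},S)$ over $S\subseteq A$ and over all $(l_j)$ with $l_j\le mt_j$ gives \eqref{eq:char} at $t$.

Let $m\to\infty$ through powers of $2$, and let $X$ now denote a limit in distribution along a subsequence. Given $t\in T_J$, choose $t'\in T_J$ with dyadic coordinates such that $t'\ge t$, and $t'_i>t_i$ whenever $t_i<1$. The portmanteau theorem gives
$$\Pr(X\le t)\le Q(F_1(t'_1),\ldots,F_n(t'_n))\le\Pr(X\le t').$$
Letting $t'$ decrease to $t$, we obtain \eqref{eq:char}.

Conversely, let $B=\prod[a_l,b_l]$ be of type $(k,r)$. Choose $r$ indices that include all the inner sides and as many raised sides as possible. Call one of them $i$, and let $J$ be the set of the others. The remaining raised sides end at $1$, and their indices form a small set $S$. Choose a track as follows:
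\begin{itemize}
\item $F_j$ is the identity for $j\in J$;
\item $F_i(1/3)=a_i$ and $F_i(2/3)=b_i$;
\item every other $F_l$ is constant on $[1/3,2/3]$, with value $a_l$ if $l\in S$ and $b_l$ otherwise.
\end{itemize}
Let $X$ satisfy \eqref{eq:char}. Put $S_c=\{l\in K: X_l>c\}$, and let $\Omega$ be the event that $a_j<X_j\le b_j$ for all $j\in J$. By inclusion and exclusion, $\Pr(\Omega,\,S_c=S)=\pi(C,(F_l(c))_{l\in K},S)$ with $C=\prod_{j\in J}[a_j,b_j]$. Hence
$$V_Q(B)=\Pr(\Omega,\,S_{2/3}=S)-\Pr(\Omega,\,S_{1/3}=S).$$
Since $S_{2/3}\subseteq S_{1/3}$, it is enough to show that the event $\{S_{1/3}=S,\ S_{2/3}=S'\}$ is null for each proper subset $S'$ of $S$. On this event, the small set $A=S'\cup\{i\}$ contains $S_{2/3}$ but not $S_{1/3}$. By \eqref{eq:char} and the choice of the track, the nested events $\{S_{1/3}\subseteq A\}$ and $\{S_{2/3}\subseteq A\}$ have the same probability. So the event is null, and $V_Q(B)\ge0$.
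\end{proof}

For $k<n$, the theorem does not assert that every $X_i$ has law $F_i$. For $k=n$ this is part of \eqref{eq:char}. By Sklar's theorem, $Q$ is therefore $(n,1)$-increasing if and only if, on each track, $Q$ and all its margins agree with a single copula and its corresponding margins.

We can now interpret Step 1 in the proof of Theorem \ref{th:main}. Take $J=\emptyset$, and for any $n$-quasi-copula $Q$ put
$$D_j(u)=\sum_{|S|\le j}\pi(u,S),\qquad 0\le j\le n-1.$$
If $Q$ is the copula of a vector with margins $F_i$, then $D_j(F_1(t),\ldots,F_n(t))$ is the distribution function of its $(j+1)$-th largest component. The number $H_p(j)$ is the mean of $D_j$ over the vertices $c^S$ of $B$ with $|S|=p$. Since $D_j(0,\ldots,0)=0$ and $D_j(1,\ldots,1)=1$, the inequalities \eqref{eq:sum} hold whenever the single function $D_j$ is increasing, while \eqref{eq:key} holds always. In particular, every $n$-quasi-copula whose median formula $D_{\lceil n/2\rceil-1}$ is increasing has all its masses in $[-1,1]$. For the $4$-quasi-copula of \cite[Example 2]{Ubeda2025}, which has a box of mass $2$, one finds $D_1(1/2,1/2,1/2,1)=3/2$.

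\section{Conclusion}

We have determined the extreme masses of the $(k,r)$-increasing $n$-quasi-copulas for all $2\le k\le n$ and $1\le r\le k$. Within this scale, masses outside $[-1,1]$, first observed for general quasi-copulas in \cite{Ubeda2025}, occur exactly when $k<n/2$. When $r=1$ and $k>n/2$, the bivariate bounds $-1/3$ and $1$ extend to every dimension as $-(n-1)/(n+1)$ and $1$.

We leave two questions open. The first is to describe all the extremal boxes when $k<n$. Examples \ref{ex:one} and \ref{ex:two} show that the minimizing box is not unique if $2k=n+r$, and we conjecture that it is unique for all other pairs $(k,r)$ with $n/2<k<n$. The second is to find the extreme masses in the intersection of two classes, for instance for quasi-copulas that are both $(k,k)$-increasing and $(n,1)$-increasing.

\end{document}
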